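\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}
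\title{The Information Cost of Hiding One Bit\\ in a Sensor Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors in a decentralized detection network sanitize their observations independently of one another, so that the fusion center cannot infer a binary private hypothesis. We ask how much information they have to discard. A trusted curator who sees all the observations never needs to discard more than one bit. For $s$ sensors with $k$-ary observations of bounded dependence, we find the worst-case answer up to an additive $O(\log\log k)$, for every information privacy budget $\epsilon\in[0,1]$. Every set of $j$ sensors must together lose $\min\{2\log(1/\epsilon),(j-1)\log k\}$ nats, and every allocation of losses that meets these conditions is achievable. The optimal tradeoff is thus a staircase: the best attainable budget jumps each time the fraction of its observation that a sensor delivers crosses one of $1/2,1/3,\ldots,1/s$. For moderate budgets we also find the iterated-logarithm term. It shows that the cost of a small fixed budget grows without bound with $k$, whereas the cost of weak $(\epsilon,\delta)$-information privacy stays bounded. Finally, the same staircase governs the optimal error probability for a randomly chosen binary public hypothesis.
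\end{abstract}

\section{Introduction}

The measurements that an Internet of Things network collects for one purpose usually say something about other matters too. Sun, Tay and He \cite{SunTayHe} model this with a fusion center that is meant to detect a public hypothesis $H$, but may also try to detect a private hypothesis $G$. Each sensor passes its observation through its own randomized privacy mapping. The mappings achieve \emph{information privacy} with budget $\epsilon$ if no combination of messages changes the probability of a value of $G$ by more than a factor $e^{\epsilon}$.

Sensors that send nothing are perfectly private. For this reason, the design procedure in \cite{SunTayHe} begins by excluding degenerate mappings and searching numerically for the strongest privacy among the rest. A basic question lies behind this step: \emph{how private can the network be if every sensor has to deliver a prescribed part of what it observes?} Equivalently, how much information must the sensors discard to hide a single bit?

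A trusted curator who sees all observations can hide $G$ perfectly while discarding at most one bit \cite{RasGun}. The curator pairs an observation that favors $G=1$ with one that favors $G=-1$, and reports only the pair. A sensor cannot do this, since which value of $G$ its observation favors depends on what the other sensors see. In this paper, we determine what this costs in the worst case.

\subsection{Related Work}

Information privacy was introduced in \cite{CalFaw}. For a single encoder, the tradeoff between privacy and disclosed information is known as the privacy funnel \cite{Funnel}. It is a linear program under perfect privacy \cite{RasGun}, and has been studied under pointwise privacy constraints in \cite{Lop}. Vector balancing is applied to single-encoder privacy in \cite{Ercan}. In all these works, one encoder sees the whole observation.

For decentralized mappings, \cite{SunTayHe,SunTayRobust,SunTayData} give iterative design algorithms, and \cite{SunTayRobust} gives upper and lower bounds on the detection error, which do not match in general. The paper \cite{WangSongTay} characterizes when linear Gaussian networks can have arbitrarily strong privacy at no loss of utility. The paper \cite{JosSim} studies the cost of decentralization when the private quantities are the agents' own features. Multiterminal rate and leakage regions such as those in \cite{Gunlu,YacChou} concern long blocks of independent repetitions. We consider one observation per sensor and an arbitrary dependence of $G$ on the observations. To our knowledge, matching bounds on the information loss were not known in this setting.

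The closest quantitative results concern hashing. Extracting nearly uniform bits loses $2\log(1/\epsilon)$ of entropy \cite{RadTaS}, the leftover hash lemma has a distributed version \cite{Wul}, and pointwise uniformity under linear hashing costs an iterated logarithm \cite{Lund}. In our problem, random binning of independent uniform observations with a union bound gives a loss of $\log(\epsilon^{-2}\log k)+O(1)$ per sensor. We show that half of this is enough, and less for very small $\epsilon$. Lower bounds for hashing do not apply here, because a privacy mapping may be any channel and may be tailored to the distribution.

Our proofs borrow several ideas. The first construction uses the partial coloring lemma of Lovett and Meka \cite{LovMek} inside a recursive halving scheme, as in multicolor discrepancy \cite{DoeSri}. The second uses Feige's inequality \cite{Feige} through a duality argument known from fractional hypergraph matchings \cite{AlonEtAl}. The converses use Maurey's empirical method \cite{Pisier}, and our main random tensor estimate is in the spirit of the restricted isometry bounds for chaos processes in \cite{KMR}.

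\subsection{Our Contributions}

Our main contributions are the following.
\begin{enumerate}
\item We find, up to $O(\log\log k)$, the worst-case region of per-sensor information losses for every budget $\epsilon\in[0,1]$ (Theorem~\ref{thm:region}). The converse covers all randomized mappings with any number of messages, and holds even under the weaker privacy constraint on the average error that is used in \cite{SunTayHe}.
\item For moderate budgets, we show that the total loss is essentially $\frac s2\log(\epsilon^{-2}\log k)$, and that weak information privacy replaces $k$ by $\min\{k,1/\delta\}$ (Theorem~\ref{thm:second}). This separates the two privacy notions of \cite{SunTayHe}.
\item For the worst-case distribution and a random binary public hypothesis, we find the optimal advantage over guessing in the detection problem of \cite{SunTayHe}, up to a polylogarithmic factor (Theorem~\ref{thm:detect}).
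\end{enumerate}

Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\emph{Notations:} Logarithms are natural, $\calH$ is entropy, $\calI$ is mutual information, and $(x)_+=\max\{x,0\}$. Functions and probability mass functions (pmfs) on a finite set are treated as vectors, with the standard inner product $\ip{\cdot}{\cdot}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector or the operator norm of a matrix. For $S\subset\{1,\ldots,s\}$, we let $Z^S=(Z^t)_{t\in S}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They, the constants implied by $O(\cdot)$, and the meaning of ``large $k$'' depend only on $s$ and on the constant $K$ of Assumption~\ref{as:dep}.

\section{Problem Formulation and Information Loss}\label{sec:model}

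In this section, we describe the network and define the quantity to be determined. Two examples then settle the case of perfect privacy and explain our one assumption.

\subsection{System Model}

There are $s\ge2$ sensors. Sensor $t$ observes $X^t\in\calX$, where $|\calX|=k\ge16$. The private hypothesis $G\in\{-1,1\}$ takes each value with positive probability. The fusion center receives $Z=(Z^1,\ldots,Z^s)$, which is generated from $X=(X^1,\ldots,X^s)$ by a mapping
\[
Q(\bz\mid\bx)=\prod_{t=1}^sQ^t(z^t\mid x^t).
\]
Let $\calQ$ be the set of such mappings with finite message alphabets. Our converses allow alphabets of any size, while our constructions use at most $k$ messages per sensor, as required in \cite{SunTayHe}. We let the designer know $p_{X,G}$, so the converses also apply to every learning method.

\begin{Assumption}[Bounded dependence]\label{as:dep}
There are pmfs $\pi^1,\ldots,\pi^s$ on $\calX$ such that $p_{X\mid G}(\bx\mid g)\le K\prod_t\pi^t(x^t)$ for all $\bx$ and $g$, where $K\ge2$ is a fixed constant.
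\end{Assumption}

Let $\calP_k$ be the set of distributions that satisfy Assumption~\ref{as:dep}. It contains every distribution with independent observations and $\min_gp_G(g)\ge1/K$, however $G$ depends on them.

\subsection{Information Privacy and Information Loss}

\begin{Definition}[\cite{CalFaw,SunTayHe}]
A mapping has $\epsilon$-information privacy if
\begin{align}\label{eq:priv}
e^{-\epsilon}\le\frac{p_{G\mid Z}(g\mid\bz)}{p_G(g)}\le e^{\epsilon}
\end{align}
for all $g$ and all $\bz$ of positive probability. For $\delta>0$, it has $(\epsilon,\delta)$-information privacy if \eqref{eq:priv} holds at $(G,Z)$ with probability at least $1-\delta$. By $(\epsilon,0)$-information privacy we mean $\epsilon$-information privacy.
\end{Definition}

Let $R^*$ be the smallest average of the Type I and Type II error probabilities of a detector of $G$ based on $Z$. The design problem in \cite{SunTayHe} imposes a lower bound on $R^*$. If $G$ is uniform, then $1-2R^*=\E\big|\E[G\mid Z]\big|$.

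The \emph{information loss} of sensor $t$ is $\calH(X^t\mid Z^t)$, and that of the network is $\calH(X\mid Z)$. The latter is at most the sum of the former, with equality for independent observations. Every public hypothesis $H$ satisfies $\calI(H;X)-\calI(H;Z)\le\calH(X\mid Z)$, with equality for $H=X$. The loss is therefore the most information about any public hypothesis that the mapping destroys. Its worst-case optimal value is
\[
\Lambda_k(\epsilon,\delta)=\sup_{p\in\calP_k}\ \inf\big\{\calH(X\mid Z):\ Q\in\calQ\text{ has $(\epsilon,\delta)$-information privacy}\big\}.
\]

\begin{Example}[Perfect privacy]\label{ex:perfect}
Let $u$ be the uniform pmf on $\calX^s$, and let $v$ be the pmf of $(U,\ldots,U)$, where $U$ is uniform on $\calX$. Let $G$ be uniform and $p_{X\mid G}(\cdot\mid g)=u+gk^{1-s}(v-u)$. This distribution is in $\calP_k$, and $X$ is uniform. Perfect privacy means that $Q$ sends $u$ and $v$ to the same law. The messages are then independent even when all sensors observe the same $U$, so that $\sum_t\calI(U;Z^t)\le\calI(U;Z)\le\log k$. Hence $\calH(X\mid Z)\ge(s-1)\log k$. On the other hand, for any distribution, one sensor can use the curator's scheme \cite{RasGun} while the others stay silent. Therefore
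\[
(s-1)\log k\le\Lambda_k(0,0)\le(s-1)\log k+\log2 .
\]
\end{Example}

\begin{Example}[Unbounded dependence]
Suppose instead that $X$ has pmf $v$ given $G=1$ and pmf $u$ given $G=-1$. Under $\epsilon$-information privacy, the likelihood ratio of $Z$ is at most $e^{2\epsilon}$. Given $G=1$, the relative entropy between the law of $Z$ and the product of its marginals is thus at most $2\epsilon$, which gives $\sum_t\calI(X^t;Z^t)\le\log k+2\epsilon$. Without a condition like Assumption~\ref{as:dep}, a positive budget is of almost no help in the worst case.
\end{Example}

\section{The Tradeoff Between Privacy and Information Loss}\label{sec:results}

In this section, we first characterize the achievable losses for all budgets. We then refine the result for moderate budgets, and apply it to the detection of a public hypothesis.

\subsection{The Loss Region}

For $\epsilon\in[0,1]$ and $1\le j\le s$, with $\log(1/0)=\infty$, let
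\[
b_j=\min\Big\{2\log\frac1\epsilon,\ (j-1)\log k\Big\},\qquad
\Psi_k(\epsilon)=s\max_{1\le j\le s}\frac{b_j}{j}.
\]

\begin{Theorem}\label{thm:region}\
\begin{enumerate}[(i)]
\item Let $\epsilon\in[0,1]$, and let $h_1,\ldots,h_s\ge0$ satisfy
\begin{align}\label{eq:region}
\sum_{t\in S}h_t\ge b_{|S|}\quad\text{for every nonempty }S\subset\{1,\ldots,s\}.
\end{align}
For every $p\in\calP_k$, there is a $Q\in\calQ$ with $\epsilon$-information privacy and $R^*\ge(1-\epsilon)/2$, in which each sensor $t$ uses at most $\max\{1,ke^{-h_t}\}$ messages and
\[
\calH(X^t\mid Z^t)\le h_t+\log\log k+C .
\]
\item There is a $p^*\in\calP_k$, under which $X$ and $G$ are each uniform, with the following property. For every $\epsilon\in[0,1]$, every $Q\in\calQ$ with $R^*\ge(1-\epsilon)/2$, and in particular every $Q$ with $\epsilon$-information privacy, satisfies
\[
\sum_{t\in S}\calH(X^t\mid Z^t)\ge b_{|S|}-C\log\log k\quad\text{for every nonempty }S .
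\]
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:A} for part (i) and Appendix~\ref{app:B} for part (ii).
\end{IEEEproof}

The two terms in $b_j$ correspond to two ways of hiding the part of the evidence about $G$ that involves all sensors in $S$ jointly. If their messages together leave about $\epsilon^{-2}$ candidates for $X^S$, this part can be averaged down to size $\epsilon$. If they have at most about $k$ combinations of messages, there are enough degrees of freedom to cancel it exactly. Theorem~\ref{thm:region} says that one mapping can use the cheaper method for all sets $S$ at once, and that nothing does substantially better in the worst case.

\begin{Corollary}\label{cor:total}
For $0\le\delta\le\epsilon\le1$, we have $\Lambda_k(\epsilon,\delta)=\Psi_k(\epsilon)+O(\log\log k)$.
\end{Corollary}
\begin{IEEEproof}
See Appendix~\ref{app:B}.
\end{IEEEproof}

As a function of $\log(1/\epsilon)$, the loss $\Psi_k$ is a staircase with $s-1$ ramps and $s-1$ plateaus. Table~\ref{tab:stair} shows the case $s=4$. Along a plateau, the budget can be reduced by a power of $k$ at no cost to first order.

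\begin{table}[!ht]
\centering
\caption{Fraction of the information lost by four sensors at budget $\epsilon=k^{-\alpha}$}
\label{tab:stair}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\alpha$ & $[0,1/2]$ & $[1/2,3/4]$ & $[3/4,1]$ & $[1,4/3]$ & $[4/3,3/2]$ & $[3/2,\infty]$\\ \hline
$\Psi_k(\epsilon)/(4\log k)$ & $\alpha$ & $1/2$ & $2\alpha/3$ & $2/3$ & $\alpha/2$ & $3/4$\\ \hline
\end{tabular}
\end{table}

We can now answer the question in the introduction. Suppose that each observation is uniform, and that each sensor must deliver $\calI(X^t;Z^t)\ge(\rho-o(1))\log k$ for a fixed $\rho\in(0,1)$. Take $h_t=(1-\rho)\log k$ in Theorem~\ref{thm:region}. Only the sets with $|S|>1/\rho$ constrain $\epsilon$, and the smallest of them is binding. The best budget that can be guaranteed over $\calP_k$ is therefore
\[
\epsilon^*=\begin{cases}
0, & \rho\le 1/s,\\
k^{-j(1-\rho)/2+o(1)}, & 1/j<\rho\le1/(j-1),\quad j=2,\ldots,s .
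\end{cases}
\]
The exponent jumps at each of $\rho=1/2,1/3,\ldots,1/s$.

\subsection{Moderate Budgets and Weak Information Privacy}

For a fixed budget, the error term in Corollary~\ref{cor:total} is larger than the main term. The next result shows that it reflects a real cost.

\begin{Theorem}\label{thm:second}
Let $L=\log\min\{k,1/\delta\}$.
\begin{enumerate}[(i)]
\item If $0<\epsilon\le1$ and $0\le\delta\le1/3$, then
\[
\Lambda_k(\epsilon,\delta)\le\frac s2\log\frac{L}{\epsilon^2}+C .
\]
\item There is an $\epsilon_0>0$, depending only on $s$, such that if $k^{-1/40}\le\epsilon\le\epsilon_0$ and $0\le\delta\le\epsilon^2$, then
\[
\Lambda_k(\epsilon,\delta)\ge(1-C\epsilon)\,\frac s2\log\frac{L}{\epsilon^2}-C .
\]
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:C} for part (i) and Appendix~\ref{app:D} for part (ii).
\end{IEEEproof}

The two bounds differ by $O(1)$ whenever $\epsilon\log L=O(1)$. For a small fixed $\epsilon$, information privacy costs $\Theta(\log\log k)$, whereas $(\epsilon,\delta)$-information privacy with a fixed $\delta>0$ has a cost that is bounded in $k$. A curator sees no such separation, since both notions cost it at most one bit.

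\subsection{Detecting a Public Hypothesis}

The design problem in \cite{SunTayHe} is to minimize $\P(\gamma_H(Z)\ne H)$ over $Q\in\calQ$ and fusion rules $\gamma_H$, subject to $R^*\ge\theta$. Let $P_e(\xi)$ be its optimal value when $(X,G)\sim p^*$, $\theta=(1-\epsilon)/2$, and $H=\xi(X)$ for a function $\xi:\calX^s\to\{-1,1\}$ known to the designer.

\begin{Theorem}\label{thm:detect}
If $\xi$ is chosen uniformly at random, then for all $\epsilon\in[0,1]$,
\[
(\log k)^{-C}e^{-\Psi_k(\epsilon)/2}\le\frac12-\E[P_e(\xi)]\le(\log k)^{C}e^{-\Psi_k(\epsilon)/2}.
\]
The same bounds hold if the constraint is $\epsilon$-information privacy.
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:E}.
\end{IEEEproof}

The mapping that attains the lower bound does not depend on $\xi$. On average over public hypotheses, tailoring the sensors to $H$ thus gains at most a polylogarithmic factor.

\section{Conclusions}\label{sec:concl}

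Hiding one bit costs a curator at most one bit. For a network without a curator, the worst-case cost rises along a staircase, from order $\log\log k$ at a small fixed budget to the observations of all but one sensor at perfect privacy. We also characterized the ways in which this cost can be divided among the sensors.

These results are for a fixed number of sensors, and we have not optimized how the constants depend on $s$. Structured distributions can cost much less than the worst case. The exact coefficient of $\log\log k$ remains open for $0<\epsilon<k^{-1/40}$, and for a fixed $\epsilon$ we have found it only up to a factor $1-O(\epsilon)$.

\appendices

\section{Proof of Theorem~\ref{thm:region}(i)}\label{app:A}

In all appendices, $\ell=\log k$. We describe mappings by their posteriors under the reference law $\pi=\bigotimes_t\pi^t$, and ignore letters with $\pi^t(x)=0$. Choosing $Q^t$ is equivalent to writing $\pi^t$ as a mixture $\sum_z\omega^t(z)\mu^t_z$ of pmfs, through $Q^t(z\mid x)=\omega^t(z)\mu_z^t(x)/\pi^t(x)$. Let $\mu_\bz=\bigotimes_t\mu^t_{z^t}$ and $f_g=p_{X\mid G}(\cdot\mid g)/\pi\in[0,K]$. Then
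\[
p_{Z\mid G}(\bz\mid g)=\ip{f_g}{\mu_\bz}\prod_t\omega^t(z^t).
\]
Since $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$ for $\epsilon\in[0,1]$, the bounds \eqref{eq:priv} hold at $\bz$ if
\begin{align}\label{eq:suff}
|\ip{f_g}{\mu_\bz}-1|\le\epsilon/3\quad\text{for }g=\pm1 .
\end{align}
If \eqref{eq:suff} holds for all $\bz$, then the two conditional laws of $Z$ are within $\epsilon/3$ in total variation, so $R^*\ge(1-\epsilon)/2$. If each $\mu_z^t$ has at most $M$ nonzero entries, then $\calH(X^t\mid Z^t)\le\log M$ under the true distribution.

We first make $\pi$ uniform. Let $\bar k\in[2k,4k)$ be a power of two. Sensor $t$ splits each letter $x$ into at least $\max\{1,k\pi^t(x)\}$ copies, with $\bar k$ copies in total, and replaces its observation by a uniformly chosen copy. The new conditional pmfs are at most $Kk^{-s}\le4^sK\bar k^{-s}$, and the copy determines $X^t$. In the rest of this appendix, we may thus take each $\pi^t$ to be uniform on $\bar k$ letters, with $f_g\le4^sK$.

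The following is \cite[Theorem 4]{LovMek}, with the tolerance there sent to zero by compactness.

\begin{Lemma}[Lovett and Meka]\label{lem:LM}
Let $v_1,\ldots,v_M\in\Real^n$, $y_0\in[-1,1]^n$, and $\lambda_i\ge0$ with $\sum_ie^{-\lambda_i^2/16}\le n/16$. There is a $y\in[-1,1]^n$ with at least $n/2$ entries in $\{-1,1\}$ such that $|\ip{y-y_0}{v_i}|\le\lambda_i\norm{v_i}$ for all $i$.
\end{Lemma}

We use it to let one sensor cancel a few functions exactly while averaging many others.

\begin{Lemma}\label{lem:one}
Let $m\le\bar k$ be a power of two. Let $\calE\subset\calF\subset\Real^{\bar k}$ be sets of vectors whose entries sum to zero, with $|\calE|\le2^sm$ and $|\calF|\le(2\bar k)^s$. Then the uniform pmf is the average of $\bar k/m$ pmfs $\mu$, each of which has at most $C_0m$ nonzero entries, is orthogonal to $\calE$, and satisfies
\[
|\ip{\varphi}{\mu}|\le C_0\norm{\varphi}_\infty\sqrt{\ell/m}\quad\text{for all }\varphi\in\calF .
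\]
The constant $C_0$ depends only on $s$.
\end{Lemma}
\begin{IEEEproof}
Let $N=16(|\calE|+3)\le Cm$. Products of vectors are entrywise. We show how to split a vector $w\in[0,1]^{\bar k}$ with $n$ nonzero entries, working on its support.

Start from $y=0$. While $y$ has $n'\ge N$ entries in $(-1,1)$, apply Lemma~\ref{lem:LM} to those entries. Use threshold $0$ for the all-one vector, for $w$, and for $w\varphi$ with $\varphi\in\calE$. Use threshold $4\sqrt{s\log(2\bar k)}$ for $w\varphi$ with $\varphi\in\calF$. The sum in the lemma is at most $|\calE|+3\le n'/16$. Each round at least halves $n'$, and changes $\ip{y}{w\varphi}$ by at most $C\norm{\varphi}_\infty\sqrt{n'\ell}$. The final $y$ thus has fewer than $N$ entries in $(-1,1)$, is orthogonal to all vectors with threshold $0$, and satisfies $|\ip{y}{w\varphi}|\le C\norm{\varphi}_\infty\sqrt{n\ell}$ on $\calF$.

Put $w^\pm=w(1\pm y)/2$. These vectors sum to $w$, and each has half of its mass. As the entries of $y$ sum to zero, at most $n/2$ of them equal $1$ and at most $n/2$ equal $-1$. Hence $w^\pm$ has at most $n/2+N$ nonzero entries. Moreover,
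\begin{align}\label{eq:step}
\frac{\ip{\varphi}{w^\pm}}{\norm{w^\pm}_1}=\frac{\ip{\varphi}{w}}{\norm{w}_1}\pm\frac{\ip{y}{w\varphi}}{\norm{w}_1}.
\end{align}

Split the all-one vector recursively to depth $\log_2(\bar k/m)$, and normalize the resulting vectors. A vector at depth $i$ has mass $\bar k2^{-i}\ge m$, and at most $\bar k2^{-i}+2N\le C\bar k2^{-i}$ nonzero entries. The last term in \eqref{eq:step} vanishes on $\calE$, and on $\calF$ its absolute value is at most $C\norm{\varphi}_\infty\sqrt{2^i\ell/\bar k}$. Since $\ip{\varphi}{w}=0$ at depth zero, summing over $i$ proves the lemma.
\end{IEEEproof}

We now prove part (i). Take the Hoeffding decomposition $f_g=1+\sum_{S\ne\emptyset}f_{g,S}$. Here $f_{g,S}$ depends only on $\bx^S$, sums to zero in each of its variables, and is bounded in absolute value by $8^sK$.

Let $C_1\ge4$ be a constant to be chosen. Let $m_t$ be the least power of two that is at least $C_1\ell e^{h_t}$, or $\bar k$ if that is smaller. Sensor $t$ will have $\bar k/m_t\le\max\{1,ke^{-h_t}\}$ messages. If $m_t=\bar k$, its only posterior is uniform and annihilates every $f_{g,S}$ with $t\in S$. We therefore consider only sets $S$ in which every sensor has $m_t<\bar k$. Call such a set \emph{light} if $\prod_{t\in S}m_t\ge\bar k^{|S|-1}$. If $S$ is not light, then $\sum_{t\in S}h_t<(|S|-1)\log k$, so \eqref{eq:region} gives
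\begin{align}\label{eq:heavy}
\prod_{t\in S}e^{-h_t/2}\le\epsilon .
\end{align}

We design the sensors in the order $t=1,\ldots,s$, by applying Lemma~\ref{lem:one} with $m=m_t$. Let $\calF$ consist of all functions of $x^t$ obtained from some $f_{g,S}$ with $t\in S$ as follows: average each earlier variable against one of the posteriors already chosen for its sensor, and fix each later variable to a letter. These functions sum to zero, and there are at most $2^s\bar k^{s-1}$ of them. Let $\calE$ consist of those for which $S$ is light and $t=\max S$. Each such pair $(g,S)$ contributes at most $\prod_{t'\in S\setminus\{t\}}(\bar k/m_{t'})\le m_t$ functions, so $|\calE|\le2^sm_t$.

For light $S$, we obtain $\ip{f_{g,S}}{\mu_\bz}=0$ for all $\bz$. For any other $S$, averaging over $x^t$ multiplies the supremum norm by at most $C_0\sqrt{\ell/m_t}\le C_0C_1^{-1/2}e^{-h_t/2}$. By \eqref{eq:heavy},
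\[
|\ip{f_{g,S}}{\mu_\bz}|\le8^sK\big(C_0C_1^{-1/2}\big)^{|S|}\epsilon .
\]
For $C_1$ large enough, summing over $S$ gives \eqref{eq:suff} for all $\bz$. Finally, $\calH(X^t\mid Z^t)\le\log(C_0m_t)\le h_t+\log\ell+C$, and the proof is complete.

\section{Proof of Theorem~\ref{thm:region}(ii) and Corollary~\ref{cor:total}}\label{app:B}

We may assume that $k$ is large, since otherwise the lower bounds hold trivially after increasing $C$. In this appendix, $X$ is uniform and $\mu_z^t$ is the posterior of $X^t$ given $Z^t=z$. Let $\Pi$ be the orthogonal projection of $\Real^k$ onto the vectors whose entries sum to zero. Define
\[
a_t=\E\norm{\mu^t_{Z^t}},\qquad a_S=\prod_{t\in S}a_t .
\]
Every pmf satisfies $\norm{\mu}^2\ge e^{-\calH(\mu)}$, so Jensen's inequality gives
\begin{align}\label{eq:aH}
a_t^2\ge e^{-\calH(X^t\mid Z^t)} .
\end{align}

We use three standard facts. In the first two, $\xi$ is a vector of independent uniform signs and $u>0$.
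\begin{enumerate}[(F1)]
\item For any square matrix $A$ with Frobenius norm $\norm{A}_F$, we have $|\xi^TA\xi-\tr A|\le C(\norm{A}_F\sqrt u+\norm{A}u)$ except with probability $2e^{-u}$ \cite{RudVer}.
\item A convex $\lambda$-Lipschitz function of $\xi$ is at most its median plus $C\lambda\sqrt u$, except with probability $4e^{-u}$ \cite{Tal}.
\item If $A$ is a sum of independent positive semidefinite $k\times k$ matrices of norm at most $B$, then $\E\norm{A}\le(e-1)\norm{\E A}+B\log k$ \cite[Theorem 5.1.1]{Tropp}.
\end{enumerate}

The main step is to show that, above a threshold, no product mapping can change its correlation with a random sign tensor by much through adapting to that tensor.

\begin{Lemma}\label{lem:tensor}
Let $2\le j\le s$, and let $F:\calX^j\to\{-1,1\}$ be uniformly random. With probability at least $1-k^{-s}$, the following hold simultaneously for all mappings of $j$ sensors, where $a=a_1\cdots a_j$ and the expectations are over $Z$.
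\begin{enumerate}[(i)]
\item $\E|\ip{F}{\mu_Z}|\le\ell^C\big(a+k^{(1-j)/2}\big)$.
\item If $a_t^2\ge\ell^4/k$ for all $t$ and $a^2\ge\ell^{4s+3}k^{1-j}$, then $\E|\ip{F}{\Pi^{\otimes j}\mu_Z}|\ge\ell^{-s-1}a$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
We prove two estimates for a finite family of matrices, and then transfer them to all mappings by unbiased sampling.

\emph{Step 1: a finite family.} A \emph{sketch} of size $(n,m)$, where $nm\le2k$, is an $n\times k$ matrix whose rows have the form $\sqrt m\,\nu^T$, with $\nu$ a pmf with entries in $m^{-1}\mathbb Z$ and $m\norm{\nu}^2\le3$. There are at most $(2k)^2k^{2k}\le k^{3k}$ sketches. Let $P\in\{I,\Pi\}$, and let $V_t,V_t'$ be sketches of a common size $(n_t,m_t)$ for each $t\le j$. Put $W=\bigotimes_t(V_tP)$, $W'=\bigotimes_t(V_t'P)$ and $n=\prod_tn_t$. We claim that with probability at least $1-k^{-s}$, all such choices satisfy
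\begin{align}
\big|\ip{WF}{W'F}-\tr(W^TW')\big|&\le C\norm{W}\norm{W'}\big(\sqrt{nk\ell}+k\ell\big),\label{eq:sk1}\\
\sum_{i=1}^n\big(|(WF)_i|-\tau\big)_+^2&\le C\norm{W}^2k\ell,\label{eq:sk2}
\end{align}
where $\tau=C\sqrt\ell$.

Take $u=7sk\ell$. The bound \eqref{eq:sk1} follows from (F1), since $W^TW'$ has rank at most $n$. The square root of the left side of \eqref{eq:sk2} is the distance from $WF$ to $[-\tau,\tau]^n$, which is a convex $\norm{W}$-Lipschitz function of $F$. The matrix $W$ has at most $(2k)^j$ rows, each of norm at most $3^{j/2}$. By Hoeffding's inequality and a union bound, this function has median zero if the constant in $\tau$ is large enough. Thus \eqref{eq:sk2} follows from (F2). A union bound over at most $2k^{6sk}$ choices proves the claim. Fix an $F$ for which it holds.

\emph{Step 2: sampling a mapping.} Consider any mapping. For each power of two $m\le k$, the messages of sensor $t$ with $m\le\norm{\mu^t_z}^{-2}<2m$ form a \emph{class}. There are at most $2\ell$ classes. Choose one class for each sensor, with parameter $m_t$ and probability $q_t>0$. Its contribution to $a_t$ lies between $q_t(2m_t)^{-1/2}$ and $q_tm_t^{-1/2}$. Let $\nu_1,\ldots,\nu_j$ be independent, with $\nu_t$ distributed as $\mu^t_{Z^t}$ conditioned on the chosen class. All entries of $\E\nu_t$ are at most $1/(q_tk)$. Let $n_t=\lceil q_tk/m_t\rceil$, so that $n_tm_t\le2k$.

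Every pmf $\nu$ in the class is the mean of a random pmf $\hat\nu$ with $m_t\hat\nu(x)\in\{\lfloor m_t\nu(x)\rfloor,\lceil m_t\nu(x)\rceil\}$ for all $x$. This is because the section of an integer box by the hyperplane $\sum_xy_x=m_t$ has integer vertices. We call $\hat\nu$ a rounding of $\nu$. Since $\hat\nu\le\nu+1/m_t$ entrywise,
\[
\norm{\hat\nu}^2\le\ip{\hat\nu}{\nu}+1/m_t\le\norm{\nu}^2+2/m_t\le3/m_t .
\]

Independently for each $t$, draw $n_t$ independent copies of $\nu_t$, and round each of them twice, independently. The two sets of roundings give sketches $V_t$ and $V_t'$. The matrix $V_t^TV_t$ is a sum of $n_t$ independent positive semidefinite matrices of norm at most $3$. Its mean also has norm at most $3$. This is clear if $n_t=1$. Otherwise $n_tm_t\le2q_tk$, and the mean is a symmetric matrix with nonnegative entries and row sums $n_tm_t\E\nu_t(x)\le2$. By (F3), $\E\norm{V_t}^2\le C\ell$, and so
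\[
\E\big[\norm{W}\norm{W'}\big]\le\E\norm{W}^2\le C\ell^j .
\]

Put $m=\prod_tm_t$, $q=\prod_tq_t$, $\eta=k\ell/n$ and $Y=\sqrt m\,\ip{F}{\bigotimes_tP\nu_t}$. Given the sampled posteriors, $W$ and $W'$ are independent and have the same mean. Each row of this conditional mean is distributed as $\sqrt m\bigotimes_tP\nu_t$. Take expectations in \eqref{eq:sk1} and \eqref{eq:sk2}, apply Jensen's inequality, and divide by $n$. This gives
\begin{align}
\Big|\E Y^2-\prod_tm_t\E\norm{P\nu_t}^2\Big|&\le C\ell^j(\sqrt\eta+\eta),\label{eq:Y1}\\
\E(|Y|-\tau)_+^2&\le C\ell^j\eta .\label{eq:Y2}
\end{align}
The chosen classes contribute exactly $qm^{-1/2}\E|Y|$ to $\E|\ip{F}{P^{\otimes j}\mu_Z}|$.

\emph{Step 3: proof of (i).} Take $P=I$. We have $qm^{-1/2}\le2^{j/2}a$ and $n\ge qk^j/m$. By \eqref{eq:Y2}, the contribution is at most
\[
qm^{-1/2}\big(\tau+C\sqrt{\ell^j\eta}\big)\le C\tau a+C\ell^{(j+1)/2}k^{(1-j)/2}.
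\]
Summing over the at most $(2\ell)^j$ choices of classes proves (i).

\emph{Step 4: proof of (ii).} Take $P=\Pi$, and choose the class that contributes most to each $a_t$, so that $q_tm_t^{-1/2}\ge a_t/(2\ell)$. Then $m_t\le4\ell^2/a_t^2\le k/4$, and hence
\[
m_t\norm{\Pi\nu_t}^2=m_t\big(\norm{\nu_t}^2-1/k\big)\ge1/4 .
\]
Also $n_t\ge q_t^2k/m_t\ge ka_t^2/(2\ell)^2$, so $\eta\le C\ell^{-2s-2}$. The right sides of \eqref{eq:Y1} and \eqref{eq:Y2} are thus at most $C/\ell$. From the pointwise inequality $2\tau|Y|\ge Y^2-(|Y|-\tau)_+^2$, we get $2\tau\E|Y|\ge4^{-j}-C/\ell$. For large $k$, the contribution is therefore at least $c\,a(2\ell)^{-j}/\tau\ge\ell^{-s-1}a$.
\end{IEEEproof}

We now construct $p^*$. For each $S$ with $|S|\ge2$, fix a sign tensor $F_S$ of order $|S|$ that satisfies Lemma~\ref{lem:tensor}. With $c_0=3^{-s}/2$, let
\begin{align}\label{eq:pstar}
p^*(\bx,g)=\frac{1+gf(\bx)}{2k^s},\qquad f(\bx)=c_0\sum_{|S|\ge2}\big(\Pi^{\otimes|S|}F_S\big)(\bx^S).
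\end{align}
The function $f$ has mean zero, and $|f|\le c_0\sum_S2^{|S|}\le1/2$. Thus $X$ and $G$ are uniform and $p^*\in\calP_k$. For every set $U$ of sensors,
\begin{align}\label{eq:cond}
\E[G\mid Z^U]=c_0\sum_{S\subset U,\,|S|\ge2}\ip{F_S}{\Pi^{\otimes|S|}\mu_{Z^S}} .
\end{align}

If $|\E[G\mid Z=\bz]|>\epsilon$, then the less likely value of $G$ violates \eqref{eq:priv}, and this value has conditional probability at least $1/4$. Under $(\epsilon,\delta)$-information privacy, such $\bz$ therefore have probability at most $4\delta$, and
\begin{align}\label{eq:weak}
\E\big(|\E[G\mid Z]|-\epsilon\big)_+\le2\delta .
\end{align}
In particular, $\epsilon$-information privacy implies $R^*\ge(1-\epsilon)/2$.

Suppose that $R^*\ge(1-\epsilon)/2$. By Jensen's inequality, $\E|\E[G\mid Z^U]|\le\epsilon$ for all $U$. Inclusion--exclusion in \eqref{eq:cond} then gives
\begin{align}\label{eq:comp}
\E|\ip{F_T}{\Pi^{\otimes|T|}\mu_{Z^T}}|\le2^s\epsilon/c_0\quad\text{whenever }|T|\ge2 .
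\end{align}
We claim that for every nonempty $S$,
\begin{align}\label{eq:aS}
a_S^2\le\ell^C\max\{\epsilon^2,k^{1-|S|}\}=\ell^Ce^{-b_{|S|}} .
\end{align}
We may assume that $a_S^2>\ell^{8s+3}k^{1-|S|}$. Let $T=\{t\in S:a_t^2\ge\ell^4/k\}$. Then
\[
a_T^2\ge a_S^2\,(k/\ell^4)^{|S\setminus T|}>\ell^{4s+3}k^{1-|T|},
\]
which forces $|T|\ge2$ because $a_T\le1$. Lemma~\ref{lem:tensor}(ii) and \eqref{eq:comp} give $a_S\le a_T\le C\ell^{s+1}\epsilon$, which proves \eqref{eq:aS}. Theorem~\ref{thm:region}(ii) follows from \eqref{eq:aH} and \eqref{eq:aS}.

For the upper bound in Corollary~\ref{cor:total}, take $h_t=\Psi_k(\epsilon)/s$ in Theorem~\ref{thm:region}(i). For the lower bound, \eqref{eq:weak} with $\delta\le\epsilon$ gives $1-2R^*\le\min\{3\epsilon,1\}$. Replacing $\epsilon$ by this value changes each $b_j$ by at most $2\log3$. Averaging Theorem~\ref{thm:region}(ii) over the sets of size $j$ gives $\calH(X\mid Z)\ge sb_j/j-C\log\ell$ for every $j$, as required.

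\section{Proof of Theorem~\ref{thm:second}(i)}\label{app:C}

We use the description of mappings at the start of Appendix~\ref{app:A}, with the original $\pi$. For a word $w\in\calX^m$, let $\nu_w$ be its empirical pmf. Feige's inequality \cite[Theorem 1]{Feige} implies that a sum of $m$ independent nonnegative random variables of mean one is less than $m+1$ with probability at least $1/13$. It lets us discard a small set of words and still represent $\pi^t$ exactly.

\begin{Lemma}\label{lem:feige}
Suppose that $\calW\subset\calX^m$ has probability greater than $12/13$ when the letters are i.i.d.\ with law $\pi^t$. Then $\pi^t$ is a mixture of at most $k$ pmfs $\nu_{(x,w)}$ with $x\in\calX$ and $w\in\calW$.
\end{Lemma}
\begin{IEEEproof}
If $\pi^t$ is outside the convex hull of these pmfs, some function $\varphi$ satisfies $\ip{\varphi}{\nu_{(x,w)}}>\ip{\varphi}{\pi^t}$ for all of them. It is not constant, and $\pi^t$ has full support, so we may normalize it to have $\min\varphi=0$ and $\ip{\varphi}{\pi^t}=1$. Taking $x$ to be a minimizer gives $\sum_i\varphi(w_i)>m+1$ for all $w\in\calW$, which contradicts Feige's inequality. Carath\'eodory's theorem bounds the number of pmfs.
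\end{IEEEproof}

\emph{Step 1: removing single-sensor evidence.} Consider the polytope of pmfs under which both functions $x\mapsto\E_\pi[f_g\mid X^t=x]$ have mean one. It contains $\pi^t$, and its vertices have at most three nonzero entries. Sensor $t$ first applies a mapping that writes $\pi^t$ as a mixture of at most $k$ vertices. The outputs again satisfy Assumption~\ref{as:dep}, and each leaves at most three candidates for $X^t$. Treating them as the new observations, we may assume that $\E_\pi[f_g\mid X^t]=1$ for all $g$ and $t$.

\emph{Step 2: random words.} Write $f_g-1=\sum_{t<s}\Delta_{g,t}$, where
\[
\Delta_{g,t}=\E_\pi[f_g\mid X^t,\ldots,X^s]-\E_\pi[f_g\mid X^{t+1},\ldots,X^s].
\]
We view $\Delta_{g,t}$ as a function of $x=x^t$ and $y=(x^{t+1},\ldots,x^s)$. It is bounded by $K$ and has mean zero in $x$ for each $y$. By Step 1, it also has mean zero in $y$ for each $x$.

Let $w^1,\ldots,w^s\in\calX^m$ be independent, with $w^t$ i.i.d.\ with law $\pi^t$, and put $D_{g,t}(y)=\ip{\Delta_{g,t}(\cdot,y)}{\nu_{w^t}}$. For each $y$, Hoeffding's lemma shows that $D_{g,t}(y)$ is subgaussian with variance proxy $K^2/m$, so that $\E\exp(mD_{g,t}(y)^2/(4K^2))\le\sqrt2$. Call $w^t$ \emph{regular} if
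\[
\E_y\exp\big(mD_{g,t}(y)^2/(4K^2)\big)\le100\quad\text{for }g=\pm1,
\]
where $y$ has the reference law. Every $w^s$ counts as regular. By Markov's inequality, $w^t$ is irregular with probability at most $2\sqrt2/100<1/30$.

Fix a regular $w^t$. Then $D_{g,t}(y)$ is centered and subgaussian in $y$, so $\E_ye^{\lambda D_{g,t}(y)}\le e^{C\lambda^2/m}$ for all real $\lambda$ \cite[Proposition 2.5.2]{Ver}. The pmf $\bigotimes_{t'>t}\nu_{w^{t'}}$ is the average, over all cyclic shifts of the individual words, of the empirical pmf of the $m$ columns of the shifted words. For each choice of shifts, these columns are i.i.d.\ copies of $y$. By convexity, as in Hoeffding's treatment of $U$-statistics \cite{Hoe},
\[
\E\Big[\exp\Big(\lambda\Big\langle D_{g,t},\bigotimes_{t'>t}\nu_{w^{t'}}\Big\rangle\Big)\ \Big|\ w^t\Big]\le e^{C\lambda^2/m^2}.
\]
Let $\calB$ be the set of tuples of regular words for which $|\ip{f_g}{\bigotimes_t\nu_{w^t}}-1|>\epsilon/6$ for some $g$. By the Chernoff bound, $\calB$ has probability $\beta_0\le4se^{-c\epsilon^2m^2}$.

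\emph{Step 3: choosing the messages.} We design the sensors in order. Each message of sensor $t$ will have posterior $\nu_{(x,w)}$ for a letter $x$ and a regular word $w$. We also give the messages of sensor $t$ an auxiliary pmf $\sigma^t$, which is uniform if $\delta\le1/k$, and is $\omega^t$ otherwise. Let $\beta_t$ be the probability of $\calB$ when the first $t$ words come from independent messages with laws $\sigma^1,\ldots,\sigma^t$, and the remaining words are drawn as in Step 2.

Suppose that sensors $1,\ldots,t-1$ have been designed. Let $\calW$ consist of the regular words $w$ for which the conditional probability of $\calB$ given $w^t=w$, in the experiment defining $\beta_{t-1}$, is at most $30\beta_{t-1}$. By Markov's inequality, $\calW$ has probability at least $14/15>12/13$. Design sensor $t$ by Lemma~\ref{lem:feige}. Then $\beta_t\le30\beta_{t-1}$, and in the end $\beta_s\le30^s\beta_0$.

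Take $m=\lceil C_2\sqrt L/\epsilon\rceil$ for a large constant $C_2$, and note that $L\ge1$. The extra letters $x$ change $\ip{f_g}{\mu_\bz}$ by at most $2sK/m\le\epsilon/6$. Hence \eqref{eq:suff} holds at $\bz$ unless its words form a tuple in $\calB$. If $\delta\le1/k$, then $\beta_s<k^{-s}$ while every $\bz$ has auxiliary probability at least $k^{-s}$, so no $\bz$ is exceptional. If $\delta>1/k$, the exceptional $\bz$ have true probability at most $K\beta_s\le\delta$. Each message leaves at most $3(m+1)$ candidates for the original observation. Therefore
\[
\calH(X\mid Z)\le s\log(3m+3)\le\frac s2\log\frac L{\epsilon^2}+C .
\]

\section{Proof of Theorem~\ref{thm:second}(ii)}\label{app:D}

The hypotheses give $k\ge\epsilon^{-40}$ and $L\ge2\log(1/\epsilon)$, so both $k$ and $L$ are large when $\epsilon_0$ is small. For a pmf $w$, let $\psi_u(w)=\P(|\ip{\xi}{w}|>u)$, where $\xi$ has independent uniform signs.

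\begin{Lemma}\label{lem:ent}
There is an absolute constant $A$ such that, for large $L$ and $0<u\le1/(2A)$, the bound $\psi_u(w)\le e^{-L/40}$ implies $\calH(w)\ge(1-Au)\log(L/u^2)-C$.
\end{Lemma}
\begin{IEEEproof}
Let $J(w,\lambda)=\min_v\{\norm{w-v}_1+\lambda\norm{v}\}$. Montgomery-Smith \cite{MS} showed that, for an absolute constant $A\ge1$ and all $\lambda>0$,
\[
\P\big(\ip{\xi}{w}>J(w,\lambda)/A\big)\ge e^{-A\lambda^2}/A .
\]
For $\lambda^2=L/(80A)$, the right side exceeds $e^{-L/40}$, so $J(w,\lambda)\le Au$. Clipping a minimizer $v$ to $0\le v\le w$ increases neither term. We thus have $\zeta=\norm{v}_1\ge1-Au\ge1/2$ and $\norm{v}\le Au/\lambda$. By concavity and nonnegativity of entropy,
\[
\calH(w)\ge\zeta\,\calH(v/\zeta)\ge(1-Au)\log\frac{\zeta^2}{\norm{v}^2}\ge(1-Au)\log\frac{\lambda^2}{4A^2u^2},
\]
and the lemma follows.
\end{IEEEproof}

\begin{Lemma}\label{lem:matrix}
Let $k$ be large and $r=\lceil k^{1/10}\rceil$. There is an $F:\calX^2\to\{-1,1\}$, with all row and column averages at most $k^{-1/4}$ in absolute value, such that
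\[
\E\,\psi_u(\nu\otimes\nu')\le\P\big(|\ip{F}{\nu\otimes\nu'}|>u\big)+2k^{-1/10}
\]
for all $u\in[0,1]$ and all independent random pmfs $\nu,\nu'$ that have entries in $r^{-1}\mathbb Z$ and uniform means.
\end{Lemma}
\begin{IEEEproof}
Choose $F$ uniformly at random. By Hoeffding's inequality, the condition on the averages holds with probability $1-o(1)$. Let $n=\lceil k^{1/3}\rceil$. Consider two lists $\nu_1,\ldots,\nu_n$ and $\nu_1',\ldots,\nu_n'$ of pmfs with entries in $r^{-1}\mathbb Z$, where the supports within each list are disjoint. The $n^2$ variables $\ip{F}{\nu_i\otimes\nu_j'}$ are independent. Hence
\begin{align}\label{eq:lists}
\frac1{n^2}\sum_{i,j}\Big(\psi_u(\nu_i\otimes\nu'_j)-\mathbf 1\big\{|\ip{F}{\nu_i\otimes\nu_j'}|>u\big\}\Big)\le k^{-1/10}
\end{align}
except with probability $\exp(-2n^2k^{-1/5})\le\exp(-2k^{14/30})$. Only values $u\in r^{-2}\mathbb Z$ need to be considered. There are then at most $(r^2+1)k^{2nr}\le\exp(Ck^{13/30}\ell)$ choices of $u$ and the lists, so some $F$ satisfies all the conditions.

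Now let the lists consist of independent copies of $\nu$ and $\nu'$. A letter lies in the support of a given copy with probability at most $r/k$, so two copies overlap with probability at most $r^2/k$. Disjointness thus fails with probability at most $n^2r^2/k\le k^{-1/10}$. The left side of \eqref{eq:lists} never exceeds one, and taking its expectation proves the lemma.
\end{IEEEproof}

Take the distribution \eqref{eq:pstar}, but with $F_S$ equal to the matrix $F$ of Lemma~\ref{lem:matrix} for every pair $S$. The relations \eqref{eq:cond} and \eqref{eq:weak} remain valid. Let $Q$ have $(\epsilon,\delta)$-information privacy. Fix $S=\{t,t'\}$, and let $\mu=\mu^t_{Z^t}$ and $\mu'=\mu^{t'}_{Z^{t'}}$. By \eqref{eq:weak} and the inequalities of Jensen and Markov,
\[
\P\big(|\E[G\mid Z^S]|>2\epsilon\big)\le2\delta/\epsilon\le2\sqrt\delta .
\]
By \eqref{eq:cond}, $\E[G\mid Z^S]/c_0=\ip{F}{\Pi\mu\otimes\Pi\mu'}$, which is within $3k^{-1/4}\le\epsilon$ of $\ip{F}{\mu\otimes\mu'}$.

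Let $\nu$ and $\nu'$ be the empirical pmfs of $r$ independent draws from $\mu$ and from $\mu'$. They are independent and have uniform means. Replacing one factor at a time and using $|F|\le1$, we see that $\ip{F}{\nu\otimes\nu'-\mu\otimes\mu'}$ has second moment at most $4/r$. Its absolute value exceeds $\epsilon$ with probability at most $4/(r\epsilon^2)\le4k^{-1/20}$. With $u=(2/c_0+2)\epsilon$, Lemma~\ref{lem:matrix} gives
\[
\E\,\psi_u(\nu\otimes\nu')\le2\sqrt\delta+6k^{-1/20}\le8e^{-L/20}.
\]
Lemma~\ref{lem:ent} therefore applies to $\nu\otimes\nu'$ with probability at least $1-8e^{-L/40}$. By concavity of entropy,
\begin{align*}
\calH(X^t\mid Z^t)+\calH(X^{t'}\mid Z^{t'})&\ge\E\,\calH(\nu\otimes\nu')\\
&\ge\big(1-8e^{-L/40}\big)(1-C\epsilon)\log\frac L{\epsilon^2}-C\ \ge\ (1-C\epsilon)\log\frac L{\epsilon^2}-C,
\end{align*}
where the last step uses $\log(L/\epsilon^2)\le2L$. Averaging over all pairs $\{t,t'\}$ completes the proof.

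\section{Proof of Theorem~\ref{thm:detect}}\label{app:E}

For a given $Q$, the best fusion rule has error probability $\frac12-\frac12\E|\ip{\xi}{\mu_Z}|$, where $\mu_Z$ is the posterior of the uniform $X$. Let $a=a_1\cdots a_s=\E\norm{\mu_Z}$.

For the lower bound, use the mapping of Theorem~\ref{thm:region}(i) with $h_t=\Psi_k(\epsilon)/s$. It meets both privacy constraints and does not depend on $\xi$. By Khintchine's inequality and \eqref{eq:aH}, the average of $\E|\ip{\xi}{\mu_Z}|$ over $\xi$ is at least $ca\ge\ell^{-C}e^{-\Psi_k(\epsilon)/2}$.

For the upper bound, we may assume that $k$ is large. Take the geometric mean of \eqref{eq:aS} over the sets of size $j$, and optimize over $j$. This shows that every feasible mapping has $a\le\ell^Ce^{-\Psi_k(\epsilon)/2}$. Also $k^{(1-s)/2}\le e^{-\Psi_k(\epsilon)/2}$, since $\Psi_k(\epsilon)\le(s-1)\ell$. By Lemma~\ref{lem:tensor}(i) with $F=\xi$, with probability at least $1-k^{-s}$, all feasible mappings satisfy $\E|\ip{\xi}{\mu_Z}|\le\ell^Ce^{-\Psi_k(\epsilon)/2}$. The remaining $\xi$ contribute at most $k^{-s}\le e^{-\Psi_k(\epsilon)/2}$ to the average, and the proof is complete.

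\end{document}
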